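# A Sharp Block-Size Threshold for the Zeroth-Order Extra-Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order block coordinate extra-gradient algorithm (ZOBCEG) of Zhou et al. solves black-box constrained problems by probing $\tau_x$ of the $d_x$ primal coordinates and $\tau_y$ of the $d_y$ dual coordinates in each half-step. Its known rate is $\mathcal O(1/K)$ for full blocks and $\mathcal O(K^{-1/2})$ otherwise. We ask how many coordinates must be probed for the extra-gradient step to work. On box domains, the answer is governed by $S=d_x/\tau_x+d_y/\tau_y$, and the threshold is $4$. If $S<4$, the unmodified algorithm has rate $\mathcal O(1/K)$ and its iterates converge almost surely. If $S>4+\min\{2,8/\min(d_x,d_y)\}$ and $d_x\ge2$, its worst-case rate is $\Theta(K^{-1/2})$ even with a tuned step size, and its iterates need not converge. When the extrapolation steps are $\beta_x$ and $\beta_y$ times the update step, the threshold moves to $2(\beta_x+\beta_y)$. We also show that omitting one coordinate destroys the fast rate on general convex sets, whereas a strongly convex objective restores it on boxes for all block sizes.

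## 1 Introduction

We study the convex program
$$\min_{x\in\mathcal X}\ \phi_0(x)\quad\text{s.t.}\quad \phi_j(x)\le0,\quad j=1,\dots,d_y,\tag{1}$$
where $\mathcal X\subset\mathbb R^{d_x}$ is known and the functions $\phi_j$ are available only through their values. Such problems appear when decisions are tested on a simulator or a physical system.

Zhou, Jin, Gao, Wang and Song [1] apply the extra-gradient (EG) method [2, 3] to the Lagrangian of (1). With finite differences along all $d=d_x+d_y$ coordinates, their algorithm ZOCEG needs $\mathcal O(d\epsilon^{-1})$ function values. Its variant ZOBCEG probes independent random blocks in the two half-steps, and the guarantee drops to $\mathcal O(d\epsilon^{-2})$ as soon as one coordinate is omitted. Small blocks perform well in their experiments, and they leave a better analysis open.

Earlier work on EG with sampled blocks also gives the rate $\mathcal O(K^{-1/2})$ [4, 5]. With independent noise in the two half-steps, EG can diverge on bilinear games [6, 7]; see [8] for recent results. Hsieh et al. [7] address this by making the extrapolation step longer than the update step. The closest result to ours is [9], which proves constant regret and almost sure convergence for an optimistic method under multiplicative noise. For a sampling fraction $p$, its sufficient condition is a step ratio of at least $2/p$. It therefore excludes equal steps, and it defers constraints to future work.

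Other block methods obtain fast rates by reusing gradients at earlier points, through operator extrapolation [10, 11], momentum [12], or variance reduction [13, 14]. Lower bounds for arbitrary zeroth-order algorithms are given in [15]. To our knowledge, no previous work identifies when independently sampled EG itself stops being fast.

Our contributions are as follows; Table 1 compares the rates.

- On boxes, we prove that ZOBCEG has rate $\mathcal O(1/K)$ in the expected full duality gap, with convergent iterates, whenever $S=d_x/\tau_x+d_y/\tau_y<4$. It suffices to probe more than half of each variable, or all multipliers and more than a third of the primal coordinates.
- We prove an $\Omega(K^{-1/2})$ lower bound once $S$ exceeds $4$ by a margin that vanishes as the dimensions grow. For small blocks, the rate in [1] therefore cannot be improved.
- We prove both results for arbitrary step ratios. For a common sampling fraction $p$, the critical ratio is $1/(2p)$.
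- We show that the box assumption cannot simply be dropped, and that the threshold disappears for strongly convex objectives such as the one tested in [1].

**Table 1.** Worst-case rates of ZOBCEG. Here $d_{\min}=\min\{d_x,d_y\}$ and $d_x\ge2$.

| Source | Setting | Rate |
|---|---|---|
| [1] | full blocks ($S=2$) | $\mathcal O(K^{-1})$ |
| [1] | any blocks | $\mathcal O(K^{-1/2})$ |
| Theorem 1 | boxes, $S<4$ | $\mathcal O(K^{-1})$ |
| Remark 1 | boxes, $S=4$ | $\mathcal O(K^{-2/3})$ |
| Corollary 2 | boxes, $S>4+\min\{2,8/d_{\min}\}$ | $\Theta(K^{-1/2})$ |
| Proposition 1 | convex sets, $\tau_x<d_x$ | $\Theta(K^{-1/2})$ |
| Proposition 2 | boxes, strongly convex $\phi_0$, any blocks | $\mathcal O(K^{-1})$ |

Section 2 gives the setting. Sections 3 and 4 treat the two sides of the threshold. Section 5 returns to the experiment in [1], and Section 6 concludes.

## 2 Preliminaries

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $z(i)$ for the $i$th entry of $z$, $[\cdot]_+$ for the positive part, and $\mathcal P$ for projection. Superscripts $x$ and $y$ denote the primal and dual parts of a vector. The operator $\mathbb E_k$ conditions on all samples drawn before iteration $k$.

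### 2.1 Problem Formulation and Assumptions

Consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{2}$$
and put $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$. Problem (1) corresponds to $f=\phi_0(x)+\langle y,\phi(x)\rangle$ with $\phi=(\phi_1,\dots,\phi_{d_y})$.

**Assumption 1.** The set $\mathcal Z$ is compact and convex with diameter at most $D$, and $f$ is convex-concave on $\mathcal Z$.

**Assumption 2.** We have $\|\nabla f\|\le G$ on $\mathcal Z$, and $\nabla f$ is $L$-Lipschitz on a convex set containing $\mathcal Z$ and all query points.

**Assumption 3.** The set $\mathcal Z$ is a box, that is, a product of intervals.

For a saddle point $z^*$, define
$$\Delta(z)=f(x,y^*)-f(x^*,y),\qquad \operatorname{Gap}(z)=\max_{(x',y')\in\mathcal Z}\,[f(x,y')-f(x',y)].$$
The criterion in [1] is $\Delta$, and $0\le\Delta\le\operatorname{Gap}$. Our main upper bound is for $\operatorname{Gap}$, and our lower bounds are for $\Delta$.

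### 2.2 Gradient Estimator and Projected Steps

Let $g(z;r)$ have entries $\pm(f(z+re_i)-f(z))/r$, with the minus sign on dual coordinates. Smoothness gives
$$\|g(z;r)-F(z)\|\le Lr\sqrt d/2.\tag{3}$$

For a scalar $z$ in an interval $[l,u]$ and a proposed step $t\in\mathbb R$, define
$$m(z,t)=z-\mathcal P_{[l,u]}[z-t],\qquad \psi(z,t)=t\,m(z,t)-\tfrac12m(z,t)^2.$$
Thus $m$ is the step actually taken, and $\psi\ge0$ is the scalar form of Fukushima's regularized gap function [16]. We apply $m$ to vectors entrywise. The following lemma is proved in Appendix A.

**Lemma 1.** The function $m$ is $1$-Lipschitz in each argument, $\partial_t\psi=m$, and $\psi(\cdot,t)$ is $|t|$-Lipschitz. Let $b\ge1$, $\beta\in[0,b]$, $m=m(z,t)$ and $\nu=m\cdot(bt-m(z,bt))$. Then $\nu\ge0$, and

1. $|m(z,\beta t)|\le b|m|$;
2. $m^2\le tm\le m^2+\nu$;
3. $t\,m(z,\beta t)\ge\beta m^2-\nu$;
4. $\psi(z-m,bt)\le\psi(z,bt)-\nu$;
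5. $|t|\,|m(z,t+\xi)-m|\le|\xi|(|m|+|\xi|)$ for every $\xi\in\mathbb R$.

## 3 Convergence Below the Threshold

### 3.1 Algorithm Design

We allow separate extrapolation ratios $\beta_x,\beta_y\ge0$, in the spirit of [7]. ZOBCEG is the case $\beta_x=\beta_y=1$, and block gradient descent ascent is the case $\beta_x=\beta_y=0$.

Let $\beta$ be the diagonal matrix with entries $\beta_i=\beta_x$ on primal coordinates and $\beta_i=\beta_y$ on dual coordinates. A *random block* is the union of a uniform set of $\tau_x$ primal coordinates and an independent uniform set of $\tau_y$ dual coordinates. The vector $g_I$ agrees with $g$ on $I$ and vanishes elsewhere.

> **Algorithm 1.** Inputs: $K$, step size $\eta$, radii $\{r_k\}$, and $z_0\in\mathcal Z$.
>
> For $k=0,\dots,K-1$, draw independent random blocks $I_k,J_k$ and set
> $$z_k^+=\mathcal P_{\mathcal Z}[z_k-\eta\beta\,g_{I_k}(z_k;r_k)],\qquad z_{k+1}=\mathcal P_{\mathcal Z}[z_k-\eta\,g_{J_k}(z_k^+;r_k)].$$
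> Output: $\hat z_K=\frac1K\sum_{k<K}z_k^+$.

Each iteration uses $2(\tau_x+\tau_y+1)$ function values. Put
$$p_x=\frac{\tau_x}{d_x},\qquad p_y=\frac{\tau_y}{d_y},\qquad S=\frac1{p_x}+\frac1{p_y},\qquad B=\beta_x+\beta_y.$$
Let $p_i$ be the sampling probability of coordinate $i$. Put $W=\operatorname{diag}(1/p_i)$ and $\|z\|_W^2=\langle z,Wz\rangle$.

A heuristic explains the threshold. On an unconstrained bilinear game, one iteration changes $\|z-z^*\|_W^2$ in expectation by about
$$\eta^2\big[(1-2p_x\beta_x)\|\nabla_xf\|^2+(1-2p_y\beta_y)\|\nabla_yf\|^2\big].$$
The two coefficients need not both be negative. Indeed, $f$ changes by about $\eta(p_y\|\nabla_yf\|^2-p_x\|\nabla_xf\|^2)$, so these two weighted norms have the same time average along a bounded trajectory. The net drift then has the sign of $S-2B$.

We accordingly add a multiple of $f$ to the potential. Function values appear for other purposes in the potentials of [12, 17]. Projection creates further errors of the same order as the drift, and $\psi$ will absorb them.

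### 3.2 Finite-Sample Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold and $\lambda:=B-S/2>0$. Put $b=\max\{1,\beta_x,\beta_y\}$ and $C_0=104S^2b^3$. If $\eta L\le\lambda/(2SC_0)$ and $\sum_kr_k\le D/(2\sqrt d)$, then for all $K\ge1$,
$$\mathbb E[\operatorname{Gap}(\hat z_K)]\le\frac{(5+8\sqrt{S/\lambda})\,\Gamma}{2\eta K},\qquad\Gamma=SD^2+2C_0\eta(G+LD)D.$$
Moreover, $z_k$ and $z_k^+$ converge almost surely to a saddle point.

**Proof of Theorem 1.** Write $h=\eta L$ and $\sigma_k=\sqrt d\max\{r_k,r_{k+1}\}$. Then $hb\le1$ and $\sum_k\sigma_k\le D$. Define
$$t_k=\eta g(z_k;r_k),\quad t_k^+=\eta g(z_k^+;r_k),\quad m_k=m(z_k,t_k),\quad m_k^+=m(z_k,t_k^+).$$
For $u\in\mathcal Z$, the projection property gives $\langle t_k^+-m_k^+,z_k-m_k^+-u\rangle\le0$. Together with (3), this yields
$$2\eta\langle F(z_k^+),z_k^+-u\rangle\le A_k(u)+R_k+h\sigma_kD,\tag{4}$$
where
$$A_k(u)=\|z_k-u\|^2-\|z_k-m_k^+-u\|^2,$$
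$$R_k=2\sum_i\psi(z_k(i),t_k^+(i))-2\langle t_k^+,z_k-z_k^+\rangle.$$
On a box, $z_{k+1}=z_k-(m_k^+)_{J_k}$. Since $J_k$ is independent of $m_k^+$, every fixed $u$ satisfies
$$\mathbb E_kA_k(u)=\|z_k-u\|_W^2-\mathbb E_k\|z_{k+1}-u\|_W^2.\tag{5}$$

To control $R_k$, let $N_k$ be the sum of the quantities $\nu$ of Lemma 1 over the pairs $(z_k(i),t_k(i))$, and put
$$\Psi_k=\sum_ip_i^{-1}\psi(z_k(i),bt_k(i)),\qquad\rho_k=\|m_k\|+\sigma_k.$$
The next lemma is proved in Appendix B.

**Lemma 2.** Under Assumptions 1–3, for any $b\ge\max\{1,\beta_x,\beta_y\}$ with $hb\le1$,
$$\mathbb E_kR_k\le\sum_i(1-2p_i\beta_i)m_k(i)^2+4N_k+5hb^2\rho_k^2,\tag{6}$$
$$\Big|\eta\,\mathbb E_k[f(z_{k+1})-f(z_k)]+p_x\|m_k^x\|^2-p_y\|m_k^y\|^2\Big|\le N_k+5hb\rho_k^2,\tag{7}$$
$$\mathbb E_k\Psi_{k+1}-\Psi_k\le-N_k+16Shb^2\rho_k^2.\tag{8}$$

Set
$$\Theta_k=c\,\eta f(z_k)+3Sb\,\Psi_k,\qquad c=\tfrac12(p_x^{-1}-p_y^{-1})-\beta_x+\beta_y.$$
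This choice gives $1-2p_x\beta_x-cp_x=-\lambda p_x$ and $1-2p_y\beta_y+cp_y=-\lambda p_y$. Since $S\ge2$, we also have $|c|\le Sb$ and $4+|c|\le3Sb$. Combining (6)–(8) with $\rho_k^2\le2\|m_k\|^2+2\sigma_k^2$, we obtain
$$\mathbb E_k[R_k+\Theta_{k+1}-\Theta_k]\le-\lambda\sum_ip_im_k(i)^2+C_0h(\|m_k\|^2+\sigma_k^2).\tag{9}$$

We have $\|t_k\|\le\eta(G+LD)$ and $0\le\Psi_k\le Sb\|t_k\|D$. Hence $\Theta_0-\Theta_K\le4S^2b^2\eta(G+LD)D$. Sum (9), using $p_i\ge1/S$ and the step-size condition, to get
$$\sum_{k<K}\mathbb E[R_k+h\sigma_kD]+\frac{\lambda}{2S}\sum_{k<K}\mathbb E\|m_k\|^2\le\Gamma-SD^2.\tag{10}$$
At $u=z^*$, the left side of (4) is nonnegative. By (5), the first sum in (10) is therefore at least $-SD^2$, and
$$\sum_{k\ge0}\mathbb E\|m_k\|^2\le2S\Gamma/\lambda.\tag{11}$$

We next take the maximum over $u$. The vectors $\zeta_k=m_k^+-W(z_k-z_{k+1})$ are martingale differences with $\mathbb E\|\zeta_k\|^2\le S\,\mathbb E\|m_k^+\|^2$. Appendix B shows that $\|m_k^+\|\le2\rho_k$, so (11) gives
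$$2D\,\mathbb E\Big\|\sum_{k<K}\zeta_k\Big\|\le2D\sqrt{S(16S\Gamma/\lambda+8D^2)}\le(4+8\sqrt{S/\lambda})\Gamma.$$
Since $A_k(u)-A_k(z_0)=2\langle m_k^+,z_0-u\rangle$, every $u\in\mathcal Z$ satisfies
$$\sum_{k<K}A_k(u)\le\sum_{k<K}A_k(z_0)+\|z_0-z_K\|_W^2+SD^2+2D\Big\|\sum_{k<K}\zeta_k\Big\|.$$
By (5), the first two terms on the right cancel in expectation. Convexity and concavity give
$$K\operatorname{Gap}(\hat z_K)\le\max_{u\in\mathcal Z}\sum_{k<K}\langle F(z_k^+),z_k^+-u\rangle.$$
The stated rate now follows from (4) and (10).

For convergence, we use the standard stochastic Fejér argument [18]. By (11), $m_k\to0$ almost surely. Every cluster point $\bar z$ thus satisfies $\bar z=\mathcal P_{\mathcal Z}[\bar z-\eta F(\bar z)]$ and is a saddle point. Consequently $f(z_k)$ converges to the saddle value, and $\Psi_k\le Sb^2\|t_k\|\|m_k\|\to0$.

For any saddle point $z^*$, (4), (5) and (9) show that $\|z_k-z^*\|_W^2+\Theta_k$ is a bounded supermartingale up to summable errors. Hence $\|z_k-z^*\|_W$ converges almost surely. This holds simultaneously on a countable dense set of saddle points, and then on all of them. Taking $z^*$ to be a cluster point proves that $z_k$ converges. Finally, $\|z_k^+-z_k\|\le b\|m_k\|\to0$. ∎

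**Corollary 1.** Let $f$ be the Lagrangian of (1) with a KKT pair $(x^*,y^*)$. Let $\mathcal Y=\prod_j[0,\bar y_j]$ with $\bar y_j\ge y^*(j)+1$, and suppose Assumptions 1–3 hold. If $S<4$, then ZOBCEG with $\eta L=(4-S)/(416S^3)$ and the radii of Theorem 1 achieves
$$\mathbb E\max\big\{\phi_0(\hat x_K)-\phi_0^*,\ \|[\phi(\hat x_K)]_+\|\big\}\le\epsilon$$
with $\mathcal O(d\epsilon^{-1})$ function values. The constant depends only on $L,G,D$ and $4-S$.

**Proof of Corollary 1.** For every $y'\in\mathcal Y$, we have $\operatorname{Gap}(z)\ge f(x,y')-\phi_0^*$. Taking $y'=0$ bounds the objective error. If $[\phi(x)]_+\ne0$, taking $y'=y^*+[\phi(x)]_+/\|[\phi(x)]_+\|$ bounds the violation, because $f(x,y^*)\ge\phi_0^*$. Now apply Theorem 1. ∎

**Remark 1.** Inequality (9) also holds when $S=2B$, provided $hb\le1$. With (4), (5) and $\|m_k\|\le\eta(G+LD)$, it gives
$$\mathbb E\Delta(\hat z_K)\le\frac{\Gamma}{2\eta K}+\frac{C_0}{2}\eta^2L(G+LD)^2.$$
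Choosing $\eta\propto K^{-1/3}$ yields the rate $\mathcal O(K^{-2/3})$ at the threshold.

**Remark 2.** The constants are not optimized. Corollary 1 matches the oracle complexity of ZOCEG and does not lower it. Theorem 1 also covers single-coordinate blocks when $B>d/2$, but its constants then grow polynomially with $d$.

## 4 Failure Above the Threshold

Let $n\le\min\{d_x-1,d_y\}$ be a power of two. Put $\kappa_1=1$ and $\kappa_n=2/(n-1)$ for $n>1$. In Sections 4.1 and 4.2, the relevant condition is
$$\Lambda_n:=\frac{S-2B}{2}-\frac{\kappa_n(S-2)}{4}\ge\gamma S\quad\text{for some }\gamma>0.\tag{12}$$
Necessarily $\gamma\le1/2$. For fixed sampling fractions with $S>2B$, condition (12) holds once both dimensions are large enough.

### 4.1 Instance Design

There are two obstacles to a lower bound. First, growth in mean square can be caused by rare trajectories, which a bounded domain cuts off. We need growth of the logarithm of the energy, and this costs the second term of $\Lambda_n$. We make that term small by mixing $n$ oscillators.

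Second, averaging can cancel oscillations. We therefore add a coordinate $w$ that oscillations push away from its optimal value, always in the same direction.

Let $H$ be the symmetric orthogonal Hadamard matrix of order $n$, with entries $\pm n^{-1/2}$. Choose rationally independent $\omega_1,\dots,\omega_n\in[1-\gamma/12,1]$, and put $A=H\operatorname{diag}(\omega)H$. Let
$$a_x=\sqrt{p_x/\max\{p_x,p_y\}},\qquad a_y=\sqrt{p_y/\max\{p_x,p_y\}}.$$
We use the coordinates
$$x(1{:}n)=a_xX,\qquad x(n+1)=w,\qquad y(1{:}n)=a_y(\mathbf 1+Y),$$
with $X,Y\in[-1,1]^n$ and $w\in[0,\sqrt n]$. All other coordinates range over $[0,d^{-1/2}]$.

Let $\varrho\in(0,1)$ be a constant to be fixed in Lemma 3. For $\alpha\in(0,1]$, set $\mu=\eta\alpha^2$ and
$$\pi(X,w)=\tfrac12[\|X\|-\varrho-w]_+^2+\varrho w.$$
The instance is
$$\phi_0(x)=-\alpha a_y\mathbf 1^\top Ax(1{:}n)+\frac{\gamma\mu}{16}\pi(X,w),\qquad(\phi_1,\dots,\phi_n)(x)=\alpha Ax(1{:}n),\tag{13}$$
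with $\phi_j\equiv-d^{-1/2}$ for $j>n$. Its Lagrangian is
$$f=\alpha a_xa_y\langle Y,AX\rangle+\frac{\gamma\mu}{16}\pi(X,w)-d^{-1/2}\sum_{j>n}y(j).$$

The function $\pi$ is convex and $2$-smooth on $\{w\ge0\}$. If $\mu\le a_x^2$, Assumptions 1–3 hold with
$$L=2,\qquad G=2\sqrt n,\qquad D=4\sqrt n.\tag{14}$$
A KKT pair is $x^*=0$, $y^*=(a_y\mathbf 1,0)$, and $\phi_0^*=0$. Since $y^*(1{:}n)$ is interior and $A$ is invertible, every saddle point has $X=0$. We start at $w=\sqrt n$ with all other entries of $x$ and $y$ equal to zero, so $X_0=0$ and $Y_0=-\mathbf 1$.

### 4.2 Finite-Sample Analysis

To cover both criteria of [1], put
$$\mathcal E_K=\min\Big\{\mathbb E\Delta(\hat z_K),\ \max\big\{\mathbb E\phi_0(\hat x_K)-\phi_0^*,\ \|[\mathbb E\phi(\hat x_K)]_+\|\big\}\Big\}.$$

**Theorem 2.** Suppose (12) holds. Fix any radii $r_k\to0$ and any $\bar\eta>0$. There are $c>0$, depending only on $n$ and $\gamma$, and $K_0$ such that Algorithm 1 has the following properties.

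(a) For all $K\ge K_0$ and $\eta\in(0,\bar\eta]$, some instance of (1) and initial point give $\mathcal E_K\ge c/\sqrt{p_xK}$.

(b) For every $\eta>0$, some instance and initial point give $\liminf_K\mathcal E_K>0$, and the distance from $z_k$ to the saddle set does not tend to zero in probability.

All these instances have affine constraints and satisfy Assumptions 1–3 with the constants (14).

**Proof of Theorem 2.** On instance (13), the effective step size is $\delta=\eta\alpha\sqrt{p_xp_y}$. The main estimate is the following lemma, proved in Appendix C.

**Lemma 3.** There are $\varrho=\varrho(n,\gamma)\in(0,1)$ and $\delta_0>0$, independent of $\eta,\alpha,K$, such that $\delta\le\delta_0$ and $\delta K\ge1/\delta_0$ imply
$$\frac1K\sum_{k<K}\mathbb E\|X_k\|\ge\varrho,\qquad\mathbb E\hat w_K\ge\varrho.$$

We have $f(x,y^*)\ge\gamma\mu\varrho w/16$ and $\Delta(z)\ge f(x,y^*)$. Also,
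$$\mathbb Ef(\hat x_K,y^*)\le\mathbb E\phi_0(\hat x_K)+\sqrt n\,\|[\mathbb E\phi(\hat x_K)]_+\|.$$
Under the conditions of Lemma 3, it follows that
$$\mathcal E_K\ge\frac{\gamma\varrho^2}{16(1+\sqrt n)}\,\mu.\tag{15}$$
For (b), fix $\alpha$ so small that $\delta\le\delta_0$ and $\mu\le a_x^2$, and let $K\to\infty$.

For (a), set $\mu=(p_xK)^{-1/2}$, which is at most $a_x^2$ for large $K$. If $\eta\ge\mu$, use (13) with $\alpha=\sqrt{\mu/\eta}$. Then
$$\delta=\sqrt{\eta\mu p_xp_y}\le\sqrt{\bar\eta\mu},\qquad\delta K\ge\sqrt{p_yK}.$$
Thus (15) applies for all large $K$, uniformly in $\eta$.

If $\eta<\mu$, use the *linear instance* $\phi_0=\mu w$ with $w\in[0,1]$ and $w_0=1$. Let all constraints equal $-d^{-1/2}$, and let all other coordinates lie in $[0,d^{-1/2}]$ and start at zero. Then
$$\mathbb Ew_k^+\ge1-\eta\mu p_x(k+\beta_x)\ge1-(k+\beta_x)/K.$$
Hence $\mathcal E_K\ge\mu/4$ for $K\ge4\beta_x$. ∎

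**Corollary 2.** For ZOBCEG, Theorem 2 applies whenever $d_x\ge2$ and
$$S>4+\min\{2,8/d_{\min}\}.$$
The constant $c$ and the constants (14) depend only on $S$, and are absolute for $S\ge7$. As $\epsilon\to0$, ZOBCEG with $\eta\le\bar\eta$ needs $\Omega(d_x\epsilon^{-2})$ function values in the worst case.

**Proof of Corollary 2.** Here $B=2$. If $S>6$, take $n=1$. Then $\Lambda_1=(S-6)/4>0$, and $\Lambda_1\ge S/28$ for $S\ge7$.

If $S\le6$, the hypothesis forces $d_{\min}\ge5$. Let $n$ be the smallest power of two with $n\ge4$ and $n>4/(S-4)$. The largest power of two strictly below $d_{\min}$ is at least $d_{\min}/2$ and satisfies both requirements. Hence $n\le d_{\min}-1$, and
$$\Lambda_n=\frac{(S-4)(n-2)-2}{2(n-1)}>0.$$

For small $\epsilon$, a linear instance with a small fixed slope rules out all $K<K_0$. Part (a) then forces $K\ge c^2/(p_x\epsilon^2)$, and each iteration uses at least $\tau_x$ values. ∎

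When $p_x\le p_y$, the lower bound matches the rate $\mathcal O(\sqrt{S/K})$ from [1, Theorem 3], including its dependence on the block size.

### 4.3 Feasible Sets Other Than Boxes

**Proposition 1.** Suppose $\tau_x<d_x$. For all large $K$ and every $\eta>0$, there is an instance of (1) with a linear objective and a polytope $\mathcal X$ on which ZOBCEG has $\mathcal E_K\ge c'K^{-1/2}$. Assumptions 1–2 hold with absolute constants, and $c'>0$ depends only on $d_x$ and $\tau_x$.

**Proof of Proposition 1.** For $\eta<(p_xK)^{-1/2}$, use the linear instance. Otherwise, let the first two coordinates range over the triangle $T$ with vertices $0$, $v_1=(-1,2)$ and $v_2=(2,-1)$. Take $\phi_0=x(1)+x(2)$, with the constraints and remaining coordinates as in the linear instance.

For $x\in T$,
$$\langle x-\eta e_1,v_1\rangle+\langle x-\eta e_2,v_2\rangle=\phi_0(x)+2\eta.$$
Thus $\langle x-\eta e_i,v_i\rangle\ge\eta$ for some $i\in\{1,2\}$. Let $u=\mathcal P_T[x-\eta e_i]$. If $\phi_0(u)<1$, then $v_i$ is a feasible direction at $u$, so $\eta\le\langle u,v_i\rangle\le5\phi_0(u)$.

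With probability $q=\tau_x(d_x-\tau_x)/(d_x(d_x-1))$, the block $I_k$ contains coordinate $i$ but not the other one. Therefore $\mathbb E\phi_0(x_k^+)\ge q\min\{1,\eta/5\}$ for every $k$. Averaging finishes the proof. ∎

## 5 The Load Tracking Experiment

The convex experiment in [1] has $d_x=100$, $d_y=1$ and a box $\mathcal X$. Block sizes $5$ and $1$ give $S=21$ and $S=101$, far above the threshold, yet the reported convergence is fast. Its objective is strongly convex. The next result, proved in Appendix D, shows that this property removes the threshold.

**Proposition 2.** Let $f$ be the Lagrangian of (1), and let $\mathcal Y=\prod_j[0,\bar y_j]$ contain the multiplier of a KKT pair. Suppose Assumptions 1–3 hold, $\phi_0$ is strongly convex, and the radii are as in Theorem 1. For all block sizes and all $\beta_x,\beta_y\ge0$, every sufficiently small constant $\eta$ gives $\mathbb E\operatorname{Gap}(\hat z_K)=\mathcal O(1/K)$ and almost sure convergence to a saddle point.

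This includes $\beta_x=\beta_y=0$. On such problems, the rate $\mathcal O(1/K)$ does not require the extra-gradient step at all.

## 6 Conclusions

Fix the sampling fractions and step ratios, with $S\ne2(\beta_x+\beta_y)$. Independently sampled block EG attains the rate $\mathcal O(1/K)$ on boxes of all dimensions if and only if $S<2(\beta_x+\beta_y)$. For ZOBCEG, this means that the harmonic mean of the two sampling fractions must exceed one half.

Three questions remain open: 1) the rate in a fixed dimension within the window $4<S\le4+\min\{2,8/d_{\min}\}$; 2) whether the exponent $2/3$ at $S=4$ is optimal; 3) a quantitative last-iterate rate below the threshold.

## References

[1] Y. Zhou, R. Jin, S. Gao, J. Wang, J. Song. A zeroth-order extra-gradient method for black-box constrained optimization. arXiv:2506.20546, 2025.

[2] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

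[3] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

[4] F. Yousefian, A. Nedić, U. V. Shanbhag. On stochastic mirror-prox algorithms for stochastic Cartesian variational inequalities: randomized block coordinate and optimal averaging schemes. *Set-Valued Var. Anal.*, 2018.

[5] S. Jelassi, C. Domingo-Enrich, D. Scieur, A. Mensch, J. Bruna. Extra-gradient with player sampling for faster convergence in $n$-player games. *ICML*, 2020.

[6] T. Chavdarova, G. Gidel, F. Fleuret, S. Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. *NeurIPS*, 2019.

[7] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. *NeurIPS*, 2020.

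[8] T. Yoon, N. Loizou. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182, 2026.

[9] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, P. Mertikopoulos. No-regret learning in games with noisy feedback: faster rates and adaptivity via learning rate separation. *NeurIPS*, 2022.

[10] G. Kotsalis, G. Lan, T. Li. Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. *SIAM J. Optim.*, 2022.

[11] Q. Tran-Dinh, Y. Luo. Randomized block-coordinate optimistic gradient algorithms for root-finding problems. arXiv:2301.03113, 2023.

[12] E. Yazdandoost Hamedani, A. Jalilzadeh, N. S. Aybat. A randomized block-coordinate primal-dual method for large-scale stochastic saddle point problems. arXiv:1907.03886, 2019.

[13] A. Beznosikov, A. Gasnikov, K. Zainulina, A. Maslovskiy, D. Pasechnyuk. A unified analysis of variational inequality methods: variance reduction, sampling, quantization and coordinate descent. arXiv:2201.12206, 2022.

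[14] N. Nguyen-Trung, I. Necoara, Q. Tran-Dinh. Optimistic gradient algorithms with randomized coordinate and variance reduction strategies for composite inclusions. arXiv:2611.00334, 2026.

[15] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[16] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.*, 1992.

[17] J. P. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.

[18] P. L. Combettes, J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 2015.

[19] R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[20] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

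# Appendices

## A Proof of Lemma 1

The number $m(z,t)$ is $t$ clipped to $[z-u,z-l]$, which gives its Lipschitz properties. By reflection, assume $t\ge0$, and put $s=z-l$. Then
$$m=\min\{s,t\},\qquad\nu=m[bt-s]_+,\qquad\psi(z,t)=\int_0^s[t-v]_+\,dv.$$
These formulas give the stated properties of $\psi$ and item 1. Item 2 follows from $tm-m^2=m[t-s]_+$. For item 3,
$$t\min\{s,\beta t\}\ge m(\beta t-[\beta t-s]_+)\ge\beta m^2-\nu.$$
For item 4, the decrease is $\int_{s-m}^s[bt-v]_+\,dv\ge\nu$.

Item 5 follows from the Lipschitz property if $t\le m+|\xi|$. Otherwise $m=s$ and $t+\xi>s$, so its left side is zero. ∎

## B Proof of Lemma 2

We drop the index $k$, mark iteration $k+1$ by a prime, and use subscripts for entries. Put $\xi=t^+-t$. By (3) and Lemma 1,
$$\|z-z^+\|\le b\|m\|,\qquad\|\xi\|\le h(b\|m\|+\sigma)\le hb\rho\le\rho,$$
$$\|z'-z\|\le\|m^+\|\le2\rho,\qquad\|t'-t\|\le3h\rho.$$
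Item 5 and the Cauchy–Schwarz inequality give
$$\sum_i|t_i|\,|m_i^+-m_i|\le2hb\rho^2.\tag{16}$$

*Proof of (6).* Since $\partial_t\psi=m$ is $1$-Lipschitz, item 2 gives
$$2\sum_i\psi(z_i,t_i^+)\le2\sum_i\psi(z_i,t_i)+2\|m\|\|\xi\|+\|\xi\|^2\le\|m\|^2+2N+3hb\rho^2.$$
Next, $2|\langle\xi,z-z^+\rangle|\le2hb^2\rho^2$. By item 3,
$$\mathbb E_k\langle t,z-z^+\rangle=\sum_ip_it_i\,m(z_i,\beta_it_i)\ge\sum_ip_i\beta_im_i^2-N.$$
Combining these estimates proves (6).

*Proof of (7).* Replacing $\eta(f(z')-f(z))$ by $\eta\langle\nabla f(z),z'-z\rangle$ costs at most $2h\rho^2$. Replacing $\eta\nabla f(z)$ by $(t^x,-t^y)$ costs at most $h\rho^2$. By (16), replacing $z'-z=-m_J^+$ by $-m_J$ costs at most $2hb\rho^2$.

The resulting expectation is $-p_x\langle t^x,m^x\rangle+p_y\langle t^y,m^y\rangle$. By item 2, it lies within $N$ of $-p_x\|m^x\|^2+p_y\|m^y\|^2$.

*Proof of (8).* Let $z''=z-m_J$. Item 4 gives
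$$\mathbb E_k\sum_ip_i^{-1}\psi(z_i'',bt_i)\le\Psi-N.$$
By (16), replacing $z''$ by $z'$ costs at most $2Shb^2\rho^2$. Since $\|m(z',bt)\|\le b\|m\|+2\rho\le3b\rho$, replacing $t$ by $t'$ then costs at most
$$S\big[3b\rho\cdot3bh\rho+\tfrac12(3bh\rho)^2\big]\le14Shb^2\rho^2.\qquad∎$$

## C Proof of Lemma 3

We use a logarithmic Lyapunov function [19] with an averaging correction, as in the perturbed test function method [20]. Write
$$Z=(X,Y),\qquad V=\|Z\|^2,\qquad\mathcal JZ=(-AY,AX).$$
Let $M$ be the diagonal matrix with entries $\mathbf 1\{i\in J_k\}/p_i$ on these $2n$ coordinates. Define $M'$ in the same way from $I_k$. The two matrices are independent, and each has mean equal to the identity.

Forward differences of the bilinear term are exact. Let $\tilde\nabla\pi$ be the forward-difference estimate of $\nabla_X\pi$, with radius $r_k/a_x$. Before projection, the update increment of $Z$ is
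$$M\big(\delta\mathcal JZ^+-c_\delta(\tilde\nabla\pi(X^+,w^+),0)\big),\qquad c_\delta=\frac{\gamma\delta^2}{16\min\{p_x,p_y\}}\le\frac{\gamma S\delta^2}{16}.$$
The extrapolation increment has the same form, with $\beta M'$ in place of $M$ and evaluation at $(Z,w)$. The coordinate $w$ takes forward-difference steps on $\pi$ with step size $\gamma\delta^2/(16p_xp_y)$. The dynamics thus depend on $\eta$ and $\alpha$ only through $\delta$.

Below, $O(\cdot)$ is uniform in $\delta$, $k$, $K$ and the state. The notation $o(1)$ refers to $\delta\to0$ and $\delta K\to\infty$.

Choose $k_0$ so that $\sqrt n\,r_k/a_x\le\varrho/2$ for $k\ge k_0$. For these $k$, the estimate $\tilde\nabla\pi$ vanishes if $\|X\|\le\varrho/2$, and otherwise has norm at most $\|X\|+\varrho/2$. Hence
$$\|\tilde\nabla\pi(X,w)\|\le2\|X\|.\tag{17}$$
For small $\delta$, we also have $\|Z_k\|>3/4$ for all $k\le k_0$.

**Step 1: one-step moments.** Let $k\ge k_0$ and $0<\|Z\|\le3/4$. For small $\delta$, no projection acts on $Z$, and
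$$Z'-Z=\delta M\mathcal JZ+\delta^2M\mathcal J\beta M'\mathcal JZ+e+O(\delta^3\|Z\|).$$
Here $e$ is the term involving $\tilde\nabla\pi$ in the update. By (17),
$$\|e\|=O(\delta^2\|Z\|),\qquad\|\mathbb E_ke\|\le\gamma S\delta^2\|Z\|/8+O(\delta^3\|Z\|).$$
In particular $V'=V(1+O(\delta))$, so $V$ never reaches zero. Since $\mathcal J$ is skew-symmetric,
$$|\mathbb E_k[V'-V]-\delta^2P_2|\le\tfrac14\gamma S\delta^2V+O(\delta^3V),\qquad\mathbb E_k(V'-V)^2=4\delta^2P_4+O(\delta^3V^2),\tag{18}$$
where
$$P_2=(p_x^{-1}-2\beta_x)\|AY\|^2+(p_y^{-1}-2\beta_y)\|AX\|^2,\qquad P_4=\operatorname{Var}\langle Z,M\mathcal JZ\rangle.$$

For a uniform subset containing a fraction $p$ of $d'\ge2$ coordinates, the covariance matrix of the indicators has norm $p(1-p)d'/(d'-1)$. Put $\kappa'=1$ if $n=1$, and $\kappa'=n/(n-1)$ otherwise. Independence of the primal and dual subsets gives
$$\begin{aligned}P_4&\le\kappa'\Big[(p_x^{-1}-1)\sum_iX_i^2(AY)_i^2+(p_y^{-1}-1)\sum_iY_i^2(AX)_i^2\Big]\\&\le\kappa'(S-2)\Big[\sum_iX_i^2Y_i^2+\tfrac12\|A-I\|V^2\Big].\end{aligned}\tag{19}$$

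**Step 2: averaging.** Put $U=X+\mathrm iY$ and $v=HU$. The flow $\dot Z=\mathcal JZ$ becomes $\dot v_j=\mathrm i\omega_jv_j$. For a polynomial $P$, let $\bar P$ be its average over independent uniform rotations of the $v_j$. Then
$$\bar P_2=\frac{S-2B}{2}\sum_j\omega_j^2|v_j|^2.$$
Averaging over a common rotation turns $X_i^2Y_i^2$ into $|U_i|^4/8$. Moreover,
$$\overline{|U_i|^4}=2\Big(\sum_jH_{ij}^2|v_j|^2\Big)^2-\sum_jH_{ij}^4|v_j|^4.$$
This equals $V^2$ when $n=1$ and is at most $2V^2/n^2$ in general. Using (19), $\kappa'\le2$ and $\|A-I\|\le\gamma/12$, we obtain
$$\frac{\bar P_2}{V}-\frac{2\bar P_4}{V^2}\ge\Lambda_n-\frac{\gamma S}{4}\ge\frac{3\gamma S}{4}.\tag{20}$$
We also have $0\le\bar P_2\le SV$ and $0\le\bar P_4\le SV^2$.

Let $\mathcal LP=\langle\nabla P,\mathcal JZ\rangle$. Each monomial in the $v_j$ and their conjugates is an eigenfunction of $\mathcal L$. By rational independence of the $\omega_j$, its eigenvalue is zero exactly when it is invariant under all the rotations. Hence there are real homogeneous polynomials $\tilde P_j$ of degree $j=2,4$ with $\mathcal L\tilde P_j=P_j-\bar P_j$.

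**Step 3: the energy is often large.** Fix a smooth function $\ell:(0,\infty)\to(-\infty,0]$ with $\ell(V)=\log V$ for $V\le1/16$ and $\ell(V)=0$ for $V\ge1/4$. Define
$$\Xi=-\ell'(V)\tilde P_2-2\ell''(V)\tilde P_4,\qquad\Phi=\ell(V)+\delta\,\Xi.$$
For $j=0,1,2$, the $j$th derivatives of $\Xi$ are $O(\|Z\|^{-j})$. Therefore $\mathbb E_k[\Xi(Z')-\Xi(Z)]=\delta\mathcal L\Xi+O(\delta^2)$. Since $\mathcal LV=0$, Taylor's formula and (18) give
$$\mathbb E_k[\Phi(Z')-\Phi(Z)]\ge\delta^2\big[\ell'\bar P_2+2\ell''\bar P_4-\tfrac14\gamma SV|\ell'|\big]-O(\delta^3).$$

Let $\delta$ be small. By (20), this drift is at least $\gamma S\delta^2/4$ when $V\le1/16$. For $1/16<V\le9/16$, it is at least $-C_1S\delta^2$, where $C_1>0$ depends only on $\ell$. For $V>9/16$, both $\Phi(Z)$ and $\Phi(Z')$ vanish, whether or not a projection acts.

We have $\Phi(Z_{k_0})=0$ and $\Phi\le O(\delta)$. Let $\theta_K=K^{-1}\sum_{k<K}\mathbb P(V_k>1/16)$. Summing the drifts yields
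$$\tfrac\gamma4(1-\theta_K)-C_1\theta_K\le O(1/(\delta K)).$$
Thus $\theta_K\ge\theta-o(1)$, where $\theta=\gamma/(\gamma+4C_1)$. This constant does not depend on $\varrho$, so we may fix
$$\varrho=\theta/(2560\,n^{3/2}).$$

**Step 4: the primal part is often large.** Projection can only shorten the increment of a coordinate. In every state,
$$\mathbb E_k|X_i'-X_i|\le\delta|(AY)_i|+O(\delta^2),\qquad\mathbb E_k|Y_i'-Y_i|\le\delta|(AX)_i|+O(\delta^2).$$
If $\|X\|\le1/2$, then also $\mathbb E_k[X'-X]=-\delta AY+O(\delta^2)$. If $\|X\|>1/2$, then $2\|AY\|^2\le8n\|X\|^2$. In both cases, the bounded function $T=-\langle X,AY\rangle$ satisfies
$$\begin{aligned}\mathbb E_k[T'-T]&\ge\delta\big(\|AY\|^2-(8n+1)\|X\|^2\big)-O(\delta^2)\\&\ge\delta\big(V/4-10n\|X\|^2\big)-O(\delta^2).\end{aligned}$$
Sum this inequality, and use $\|X\|^2\le\sqrt n\|X\|$ and Step 3. The result is
$$\frac1K\sum_{k<K}\mathbb E\|X_k\|\ge\frac{\theta}{640\,n^{3/2}}-o(1)=4\varrho-o(1).\tag{21}$$

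**Step 5: the average of $w$ is biased.** Let $s_k$ be minus the forward difference of $\pi$ in $w$ at $(X_k^+,w_k^+)$. Convexity and smoothness give
$$\|X_k^+\|-2\varrho-w_k^+-r_k\le s_k\le[\|X_k^+\|-\varrho-w_k^+]_+-\varrho.$$
In particular, $s_k>0$ only if $w_k^+<\sqrt n-2\varrho$. Steps in $w$ have size $O(\delta^2)$, so for small $\delta$ the update is never clipped at the upper endpoint. Clipping at the lower endpoint only increases $w$. Therefore
$$\mathbb E[w_{k+1}-w_k]\ge\frac{\gamma\delta^2}{16p_y}\,\mathbb E\big[\|X_k^+\|-2\varrho-w_k^+-r_k\big].$$
Since $w_0=\sqrt n$, the left sides have a nonpositive sum. Using (21), $\|X_k^+-X_k\|=O(\delta)$ and $r_k\to0$, we conclude that $\mathbb E\hat w_K\ge2\varrho-o(1)$. Together with (21), this proves the lemma. ∎

## D Proof of Proposition 2

We use the notation of Theorem 1 and Appendix B. Let $\mu_0$ be the modulus of strong convexity. This time, take
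$$C=2+2S,\qquad b=4C+\beta_x+2\beta_y,\qquad\Theta_k=2S\eta f(z_k)+(5+2S)\Psi_k.$$
For $hb\le1$, Lemma 2 gives
$$\mathbb E_k[R+\Theta'-\Theta]\le-\|m\|^2+C\|m^y\|^2-N+O(h)\rho^2.\tag{22}$$

Forward differences in $y$ are exact, so $t^y=-\eta\phi(x)$. Put $t^*=-\eta\phi(x^*)\ge0$ and $e=t^y-t^*$. Then $\|e\|\le h\|x^+-x^*\|+hb\|m\|$. We claim that each dual coordinate satisfies
$$Cm_j^2\le4Ce_j^2+\nu_j+t_j^*y_j^+.\tag{23}$$
This is clear if $|t_j|\le2|e_j|$. Otherwise $t_j>0$ and $t_j^*\ge t_j/2$. If $y_j\le bt_j/2$, then $\nu_j\ge bm_j^2/2\ge Cm_j^2$. If $y_j>bt_j/2$, then $y_j^+\ge y_j-\beta_yt_j\ge2Ct_j$, so $t_j^*y_j^+\ge Cm_j^2$. This proves (23).

Strong convexity and complementary slackness give
$$\eta\Delta(z^+)\ge\tfrac12\eta\mu_0\|x^+-x^*\|^2+\langle t^*,y^+\rangle.$$
For sufficiently small $\eta$, including $16C\eta L^2\le\mu_0$, inequalities (22) and (23) therefore imply
$$\mathbb E_k[R+\Theta'-\Theta]\le-\tfrac12\|m\|^2+\eta\,\mathbb E_k\Delta(z^+)+O(\sigma^2).\tag{24}$$
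The left side of (4) at $u=z^*$ is at least $2\eta\Delta(z^+)$. Combining (4), (5) and (24) shows that
$$\sum_k\mathbb E\big[\eta\Delta(z_k^+)+\tfrac12\|m_k\|^2\big]<\infty.$$
Thus the positive terms in (24) have a finite expected sum. Consequently $\sum_{k<K}\mathbb ER_k$ is bounded above, and for every saddle point $u$ the sequence $\|z_k-u\|_W^2+\Theta_k$ is a bounded supermartingale up to errors with a finite expected sum. These facts and $\sum_k\mathbb E\|m_k\|^2<\infty$ are all that the proof of Theorem 1 uses after (11), so both conclusions follow. ∎
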